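\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}[1]{[#1]_B}
\newcommand{\fh}{\vct{\hat f}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sparse Max-Plus Equations with Noise: $\ell_1$ Estimation in Nearly Linear Time and a Planted Clique Barrier for $\ell_p$, $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
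\maketitle

\begin{abstract}
We study max-plus linear equations whose right-hand side is observed in sub-Gaussian noise of known level $\sigma$. If the noiseless $m\times n$ equation has a solution with $k$ finite entries, we estimate its right-hand side with mean absolute error $O(\sigma\sqrt{k\log(mn)/m})$ in $O(mn\log^3(mn))$ arithmetic operations. The matrix is arbitrary, the entries need not be bounded, and $k$ need not be known. In the worst case over matrices, this error is optimal up to a constant whenever $n/k\ge(mn)^{\Omega(1)}$ and $k\log_2(n/k)\le m$. Given $k$, we also compute a solution with at most $\lceil k\ln 3m\rceil$ finite entries, at the cost of logarithmic factors in the error. We then determine the rate exponents for all $\ell_p$ errors, $1\le p<\infty$, for Gaussian noise, $n=m$ and $k=\lceil\max\{m^\alpha,2\log_2m\}\rceil$ with rational $0\le\alpha<1$. Up to factors $m^{o(1)}$, the best mean $p$-th power error is $\sigma^p(k/m)^{\min\{p,2\}/2}$. Under the planted clique conjecture, the best one in polynomial time is $\sigma^p(k/m)^{1/2}$. Thus, under this conjecture, $p=1$ is the only such exponent without a computational gap. We apply the results to system identification and to max-plus dynamical systems.
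\end{abstract}

\section{Introduction}
Max-plus algebra describes systems in which each event waits for the last of several earlier events. Production lines, timetables and parallel computations lead to equations of the form $\vct A\boxplus\vct x=\vct b$, where $[\vct A\boxplus\vct x]_i=\max_j(A_{ij}+x_j)$ \cite{Cuni79,BCOQ92,Butk10}. An entry $x_j=-\infty$ switches column $j$ off. In system identification, it means that an output does not depend on input $j$.

Tsiamis and Maragos \cite{TM19} initiated the study of solutions with few finite entries. They related the sparsest exact solution to set cover and gave a greedy algorithm for the sparsest solution with a prescribed $\ell_1$ error. They also found conditions for recovering a sparse system from exact data, and left the analysis of perturbed data as future work. Their methods rest on the principal solution, which is a minimum over all measurements. A minimum does not average noise. Under Gaussian noise, its error can grow with the number of measurements (Example~\ref{ex:principal}).

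In linear algebra, the passage from sparse equations to sparse regression has a cost. The standard polynomial-time guarantees need a condition on the matrix or a bound on the coefficients \cite{BRT09}, and there is evidence that this is unavoidable \cite{ZWJ14}. Conditions of this kind would be restrictive for discrete event systems, whose inputs are often recorded rather than designed. We show that max-plus sparse regression needs neither, provided the error is measured in $\ell_1$. We also show that the choice of $\ell_1$ is essential.

Below, the noise is sub-Gaussian with known level $\sigma$, the matrix is $m\times n$, and $L=\lceil\log_2(3mn)\rceil$. We prove the following results.
\begin{enumerate}[i)]
\item For every matrix and every solution with $k$ finite entries, the noiseless right-hand side can be estimated with $\ell_1$ error $O(\sigma\sqrt{kmL})$ in $O(mnL^3)$ operations, without knowledge of $k$. If there is only an approximate sparse solution that obeys the lateness constraint, a constant multiple of its error is added (Theorem~\ref{thm:main}).
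\item Given $k$ and a bound on that approximation error, we also find a solution with at most $\lceil k\ln3m\rceil$ finite entries, with logarithmic losses in the error (Theorem~\ref{thm:sparse}). The factor $\ln m$ is optimal even without noise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item For Gaussian noise, $n\ge2k$ and $k\log_2(n/k)\le m$, we find the minimax $\ell_p$ rates, in the worst case over matrices, up to logarithms (Theorem~\ref{thm:minimax}). In this range, the bound in i) is optimal up to a constant when $n/k\ge(mn)^{\Omega(1)}$.
\item For square matrices and $k=\lceil\max\{m^\alpha,2\log_2m\}\rceil$, with rational $0\le\alpha<1$, the planted clique conjecture implies that our estimator has the best rate exponent among polynomial-time estimators, for every finite $p\ge1$. This exponent is the minimax one if and only if $p=1$ (Theorem~\ref{thm:hard}, Corollary~\ref{cor:exponents}).
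\end{enumerate}
The main tool is a sequential prediction rule (Theorem~\ref{thm:online}). It needs only finite noise variance and allows inputs that depend on the past. Hence it also applies to sparse max-plus dynamical systems with bounded delays (Corollary~\ref{cor:dyn}).

Section~\ref{sec:background} fixes notation and Section~\ref{sec:problem} states the problems. Section~\ref{sec:online} presents the prediction rule, and Section~\ref{sec:estimation} builds the estimators from it. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:applications} the applications, and Section~\ref{sec:conclusion} some open questions. The longer proofs are collected in Appendix~B.

\subsection{Related Work}
The greedy method of \cite{TM19} was extended to $\ell_p$ residuals in \cite{TTM20}. These guarantees concern the fit to the observed vector, not the distance to the noiseless one. Hook \cite{Hook19} studied max-plus least squares, which is maximum likelihood under Gaussian noise. He gave an exponential-time exact algorithm and a Newton-type heuristic, and proved that recognizing a local minimum is NP-hard. Fitting a tropical hyperplane in the worst-case metric is treated in \cite{AGQS21}. In tropical group testing \cite{WGV22}, the matrix is designed by the user. We are not aware of a published polynomial-time method for noisy max-plus regression with the rate of Theorem~\ref{thm:main} for arbitrary real matrices.

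In max-affine regression, slopes are estimated as well as intercepts. The efficient methods of \cite{GPGR22,KKL24} assume Gaussian or sub-Gaussian covariates. The efficient convex regression estimator of \cite{KP22} assumes a fixed dimension and a random design with a bounded density. In our setting the columns are given, but they may have any structure.

For a Boolean matrix and a solution with entries in $\{0,-\infty\}$, the problem is that of learning a sparse disjunction. Our prediction rule then becomes a variant of Littlestone's Winnow \cite{Lit88}. Noise-tolerant methods for this case are known \cite{Kearns98,AW98}. Our update also draws on sleeping experts \cite{FSSW97}, on linear multiplicative updates \cite{CMS07}, and on updates driven by residuals \cite{KM17}. The new step is to predict a weighted quantile of real values and to update only the candidates at or above it. This controls both signs of the error and bounds the excess of each correct column separately. We further use random shifts of a grid as in \cite{SZ99}, the selection rule of \cite{GL11}, and the greedy algorithm with a large truncation constant from \cite{TM19}.

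Our hardness proof follows the method of reductions from planted clique to estimation problems \cite{BR13}. Its thinning step is similar to the rejection kernels of \cite{BBH18}. A related quadratic gap is known, for statistical query algorithms, in learning halfspaces with random label noise \cite{DDKWZ23}.

\section{Notation and Background}\label{sec:background}
Vectors and matrices are bold. Rows are indexed by $I=\{1,\dots,m\}$ and columns by $J=\{1,\dots,n\}$. We write $t_+=\max\{t,0\}$ and $\tr{t}=\min\{t_+,B\}$ for $B>0$. The letter $C$ denotes an absolute constant and $C_p$ a constant that depends only on $p$. Their values may change between occurrences.

\subsection{The Max-Plus Equation}
Let $\Rmax=\R\cup\{-\infty\}$. We use $\vee$ for maximum and $\wedge$ for minimum. For $\vct A\in\Rmax^{m\times n}$ and $\vct x\in\Rmax^n$,
\[
[\vct A\boxplus\vct x]_i=\bigvee_{j\in J}(A_{ij}+x_j),\qquad \supp(\vct x)=\{j\in J:x_j\neq-\infty\}.
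\]
Suppose that each column of $\vct A$ has a finite entry. The \emph{principal solution} for a vector $\vct f\in\R^m$ is the finite vector $\vct{\bar z}$ with $\bar z_j=\bigwedge_{i\in I}(f_i-A_{ij})$. Directly from the definitions,
\begin{equation}\label{eq:residuation}
\vct A\boxplus\vct z\le\vct f\iff\vct z\le\vct{\bar z}.
\end{equation}
The inequality on the left is called the \emph{lateness constraint}. The best $k$-sparse error under this constraint is
\[
E_k(\vct f)=\min\{\norm{\vct f-\vct A\boxplus\vct z}_1:\ |\supp(\vct z)|\le k,\ \vct A\boxplus\vct z\le\vct f\}\in[0,\infty].
\]
The sparse approximation problem of \cite{TM19} asks for the least $k$ with $E_k(\vct f)\le\epsilon$.

\subsection{Efficient Estimators and Planted Clique}
Operation counts refer to arithmetic operations, comparisons and integer parts. For lower bounds we use the usual bit model. An estimator is \emph{efficient} if it is a randomized polynomial-time algorithm that takes a rational matrix and noise level, and reads polynomially many digits of each observation. Our estimator is also efficient in this sense (Remark~\ref{rem:bits}).

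Let $G(\nu,1/2)$ be the uniform random graph on $\nu$ vertices. Let $G(\nu,1/2,\kappa)$ be the same graph with a clique added on a uniformly random set of $\kappa$ vertices. We use the following standard hypothesis \cite{BR13,BBH18}, and only in Theorem~\ref{thm:hard} and Corollary~\ref{cor:exponents}.

\begin{conjecture}[Planted clique]\label{conj:pc}
Let $0<\delta<1/2$ and $\kappa=\lceil\nu^{1/2-\delta}\rceil$. No randomized polynomial-time test distinguishes $G(\nu,1/2)$ from $G(\nu,1/2,\kappa)$ with both error probabilities tending to zero.
\end{conjecture}

\section{Problem Statement}\label{sec:problem}
We are given $\vct A\in\Rmax^{m\times n}$, a noise level $\sigma>0$, and the observation
\[
\vct b=\vct f+\vct w,
\]
where $\vct f\in\R^m$ is unknown. The main case is $\vct f=\vct A\boxplus\vct z$ with $\vct z$ sparse.

\begin{assumption}\label{as:noise}
The matrix $\vct A$ and the vector $\vct f\in\R^m$ are deterministic, and each column of $\vct A$ has a finite entry. For all $i\in I$ and $t\in\R$,
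\[
\E[e^{tw_i}\mid w_1,\dots,w_{i-1}]\le e^{\sigma^2t^2/2}.
\]
\end{assumption}
The last condition implies that $w_i$ has conditional mean zero and conditional variance at most $\sigma^2$. A column without finite entries can simply be deleted.

For a general matrix, $\vct z$ is not identifiable even without noise. We therefore measure errors on the right-hand side.

\begin{problem}[Estimation]\label{pb:est}
Compute $\fh\in\R^m$ such that $\norm{\fh-\vct f}_p$ is small whenever $\vct f$ has a sparse representation.
\end{problem}

\begin{problem}[Sparse solution]\label{pb:sparse}
Given also $k$ and $\epsilon$ with $E_k(\vct f)\le\epsilon$, compute a sparse $\vct{\hat x}\in\Rmax^n$ such that $\norm{\vct A\boxplus\vct{\hat x}-\vct f}_1$ is small.
\end{problem}

\begin{example}\label{ex:principal}
Let $n=1$, $\vct A=\vct f=\vct 0$, and let the $w_i$ be independent $N(0,\sigma^2)$. Every $x$ with $\vct A\boxplus x\le\vct b$ satisfies $x\le\bigwedge_iw_i$. With probability tending to one, its error in each row is at least $(1-o(1))\sigma\sqrt{2\ln m}$. The sample mean has error of order $\sigma/\sqrt m$. So the lateness constraint cannot be imposed on noisy data. For larger $n$, the difficulty is that we do not know which rows to average.\hfill$\diamond$
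\end{example}

\section{Sequential Prediction}\label{sec:online}
We first let the rows arrive one at a time. There is a set $\mathcal A$ of $N$ \emph{atoms}. At step $i$, each atom $a$ has a value $g_i(a)\in\Rmax$. We see these values, predict a number $F_i\in\Rmax$, and then observe $b_i=f_i+w_i$. Later, an atom will be a pair $(j,y)$ of a column and a candidate coefficient, with value $A_{ij}+y$.

Let $\psi(u)=(-\frac14)\vee(u\wedge\frac14)$, with $\psi(+\infty)=\frac14$.

\begin{algorithm}[ht]
\caption{Sequential prediction at scale $B\ge2\sigma$}\label{alg:online}
\begin{algorithmic}[1]
\State Set $W_0(a)=1/N$ for all $a\in\mathcal A$.
\For{$i=1,\dots,m$}
\If{the atoms with finite $g_i(a)$ have total weight less than $1$}
\State Set $F_i=-\infty$. Set $\phi_i(a)=1$ for these atoms and $\phi_i(a)=0$ for the others.
\Else
\State Let $F_i$ be the largest $\theta\in\R$ with $\sum_{a:\,g_i(a)\ge\theta}W_{i-1}(a)\ge1$.
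\State Set $\phi_i(a)=1$, $\lambda_i$ or $0$ according as $g_i(a)>F_i$, $g_i(a)=F_i$ or $g_i(a)<F_i$,
\Statex \hspace{4.5em} where $\lambda_i\in(0,1]$ is the least multiple of $m^{-2}$ with $\sum_aW_{i-1}(a)\phi_i(a)\ge1$.
\EndIf
\State Observe $b_i$ and set $\psi_i=\psi\big(\frac{b_i-F_i}{4B}+\frac{\sigma^2}{2B^2}\big)$.
\State Set $W_i(a)=W_{i-1}(a)\,(1+\phi_i(a)\psi_i)$ for all $a$.
\EndFor
\end{algorithmic}
\end{algorithm}

One may think of $W_i(a)$ as wealth. The atoms above the prediction bet that the observation will exceed it, and $F_i$ is the level at which the total stake reaches one. Call an atom \emph{admissible} if almost surely $g_i(a)\le f_i$ for all $i$. Such an atom makes only favorable bets. Its wealth cannot become large, so it cannot often lie far above the prediction. On the other hand, predictions that are too high drain the total wealth, which stays positive.

In the next statement, $\tr{g_i(a)-F_i}=0$ if $g_i(a)=-\infty$.

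\begin{theorem}\label{thm:online}
Let $(\mathcal H_i)$ be a filtration. Suppose that $f_i\in\R$ and all $g_i(a)$ are $\mathcal H_{i-1}$-measurable. Suppose that $w_i$ is $\mathcal H_i$-measurable, with $\E[w_i\mid\mathcal H_{i-1}]=0$ and $\E[w_i^2\mid\mathcal H_{i-1}]\le\sigma^2$. Let $B\ge2\sigma$, $0<\delta<1$ and $\Lambda=\ln(4mN^2/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:online} has both of the following properties.
\begin{enumerate}[i)]
\item Every admissible atom $a$ satisfies $\sum_i\tr{g_i(a)-F_i}\le16B\Lambda$.
\item Every nonempty set $S$ of admissible atoms satisfies
\[
\sum_i\big(|F_i-f_i|\wedge B\big)\le4\sum_i\Big[f_i-\bigvee_{a\in S}g_i(a)\Big]_B+80B|S|\Lambda+\frac{9m\sigma^2}{B}.
\]
\end{enumerate}
\end{theorem}

\section{Estimation in the $\ell_1$ Norm}\label{sec:estimation}
We now solve Problems~\ref{pb:est} and~\ref{pb:sparse}. Put
\[
P=3mn,\qquad L=\lceil\log_2P\rceil,\qquad\tau=3\sigma\lceil\sqrt L\rceil.
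\]
For $t>0$, let $\Pi_t$ be the map that projects the $i$-th entry of a vector onto $[b_i-t,b_i+t]$, for each $i$. It sends $-\infty$ to $b_i-t$.

\subsection{Choice of the Atoms}
The coefficients may be arbitrarily large, so the data must tell us where to place the atoms. However, Theorem~\ref{thm:online} does not allow the atoms to depend on future noise. We resolve this by rounding the noisy principal solution to a very coarse, randomly shifted grid. With high probability, the result is the same as it would be without noise.

Set $h=\sigma/m$ and $D=P^5h$. Draw $U$ uniformly from $\{0,h,\dots,D-h\}$, independently of $\vct w$. Define
\begin{equation}\label{eq:atoms}
\bar x_j=\bigwedge_{i\in I}(b_i-A_{ij}),\quad c_j=U+D\Big\lfloor\frac{\bar x_j-U}{D}\Big\rfloor,\quad
\mathcal A=\{(j,c_j+th):j\in J,\ t=0,\dots,P^5-1\}.
\end{equation}
Run Algorithm~\ref{alg:online} with $g_i(j,y)=A_{ij}+y$, and let $\fh^B=\Pi_B(F_1,\dots,F_m)$. The atoms are never listed explicitly.

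\begin{lemma}\label{lem:scale}
Let Assumption~\ref{as:noise} hold, and put $C_0=2570$. There is an event $\Omega_0$ of probability at least $1-3P^{-3}$ on which
\begin{equation}\label{eq:noise}
\norm{\vct w}_\infty\le\tau,\qquad\norm{\vct w}_2^2\le\sigma^2(2m+12L).
\end{equation}
For each $B\ge2\sigma$ there is an event $\Omega_B$ of probability at least $1-P^{-4}$ such that, on $\Omega_0\cap\Omega_B$:
\begin{enumerate}[i)]
\item $\norm{\fh^B-\vct f}_1\le8E_k(\vct f)+C_0BkL+22m\sigma^2/B$ for all $k\ge1$;
\item if $B\ge\tau$, then $\sum_i(A_{ij}+\bar z_j-h-\hat f^B_i)_+\le512BL$ for all $j\in J$.
\end{enumerate}
The vector $\fh^B$ can be computed in $O(mnL^2)$ operations.
\end{lemma}

\subsection{Unknown Sparsity}
The best scale is about $\sigma\sqrt{m/(kL)}$. Algorithm~\ref{alg:main} selects a scale from the data by the rule of \cite{GL11}.

\begin{algorithm}[ht]
\caption{Solution of Problem~\ref{pb:est}}\label{alg:main}
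\begin{algorithmic}[1]
\Require $\vct A,\vct b,\sigma$
\State For $r=0,\dots,L$, set $B_r=2^r\sigma$ and $V_r=22m\sigma^2/B_r$.
\State Set $\fh_0=\vct b$. Draw $U$ and compute $\fh_r=\fh^{B_r}$ for $r=1,\dots,L$.
\State Set $D_r=\bigvee_{r'\le r}\big(\norm{\fh_r-\fh_{r'}}_1-2V_{r'}\big)_+$, and let $\hat r$ minimize $D_r+2V_r$.
\State \Return $\fh=\Pi_\tau(\fh_{\hat r})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:noise} hold. Algorithm~\ref{alg:main} uses $O(mnL^3)$ operations.
\begin{enumerate}[i)]
\item With probability at least $1-(mn)^{-3}$,
\[
\norm{\fh-\vct f}_1\le\min_{k\ge1}\Big\{40E_k(\vct f)+C\sigma\sqrt{kmL}\Big\}.
\]
\item If $\vct f=\vct A\boxplus\vct z$ with $|\supp(\vct z)|\le k$, then for every $1\le p<\infty$,
\[
\frac1m\,\E\norm{\fh-\vct f}_p^p\le C_p\,\sigma^pL^{p/2}\sqrt{k/m}.
\]
\end{enumerate}
\end{theorem}

The stochastic term depends on $\vct A$ only through its dimensions. Columns may be nearly equal, several may tie in each row, and entries may be $-\infty$. The theorem is also informative without sparsity. With $k=n$, the mean absolute error tends to zero as soon as $m/(nL)\to\infty$, for fixed $\sigma$.

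\subsection{Sparse Solution}
The vector $\fh$ need not have the form $\vct A\boxplus\vct x$. To obtain such a vector, we use part ii) of Lemma~\ref{lem:scale}. We replace the principal solution by a soft version, in which each column may exceed the target by a fixed total amount. We then select columns greedily, as in \cite{TM19}.

\begin{algorithm}[ht]
\caption{Solution of Problem~\ref{pb:sparse}}\label{alg:sparse}
\begin{algorithmic}[1]
\Require $\vct A,\vct b,\sigma,k,\epsilon$
\State Set $s=\lceil k\ln3m\rceil$, $B=\tau+\sigma\lceil\sqrt{m/(sL)}\rceil$, and $\epsilon'=9\epsilon+\sigma+C_0BkL+22m\sigma^2/B$.
\State Compute $\fh^B$.
\State For $j\in J$, set $\tilde x_j=\max\{x\in\R:\sum_i(A_{ij}+x-\hat f_i^B)_+\le512BL\}$.
\State Define $\Psi(T)=\sum_i\min\big\{\big(\hat f_i^B-\bigvee_{j\in T}(A_{ij}+\tilde x_j)\big)_+,\,3\epsilon'\big\}$, with $\Psi(\emptyset)=3m\epsilon'$.
\State Start from $T=\emptyset$. Repeat $s$ times: add to $T$ an index $j\in J$ that minimizes $\Psi(T\cup\{j\})$.
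\State \Return $\vct{\hat x}$, where $\hat x_j=\tilde x_j$ for $j\in T$ and $\hat x_j=-\infty$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Let Assumption~\ref{as:noise} hold and suppose that $E_k(\vct f)\le\epsilon$. Algorithm~\ref{alg:sparse} uses $O(mn(L^2+s))$ operations and returns a vector with $|\supp(\vct{\hat x})|\le s=\lceil k\ln3m\rceil$. With probability at least $1-(mn)^{-3}$,
\begin{equation}\label{eq:sparse}
\norm{\vct A\boxplus\vct{\hat x}-\vct f}_1\le27\epsilon+C\sigma\big(\sqrt{smL}+sL^{3/2}\big).
\end{equation}
\end{theorem}

The term $sL^{3/2}$ is at most $\sqrt{smL}$ when $m\ge sL^2$. The output need not satisfy the lateness constraint.

\begin{remark}[The factor $\ln m$]
Given a set cover instance, put $A_{ij}=0$ if element $i$ lies in set $j$, and $A_{ij}=-\infty$ otherwise. Take $\vct f=\vct w=\vct0$. The support of any vector with finite error is a cover, and $E_k(\vct f)=0$ if there is a cover of size $k$. One can try all values of $k$. By Theorem~\ref{thm:DS} in Appendix~A, no polynomial-time method can therefore guarantee finite error with $(1-c)k\ln m$ columns, for a fixed $c>0$ and all large $m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
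\end{remark}

\begin{remark}[Bit complexity]\label{rem:bits}
Suppose the data are rational. Each finite $F_i$ is an entry of $\vct A$ plus a multiple of $h$, and $\lambda_i$ is a multiple of $m^{-2}$. So step $i$ uses only two nontrivial factors, $1+\psi_i$ and $1+\lambda_i\psi_i$, both of polynomial length. All weights then have a common denominator of polynomial length, and Algorithm~\ref{alg:main} runs in polynomial time. Real observations can first be rounded at random, without bias, to multiples of $\sigma$. Assumption~\ref{as:noise} then holds with $2\sigma$ in place of $\sigma$. Apart from an exponentially unlikely event, this rounding reads polynomially many digits.
\end{remark}

\section{Optimality and the Computational Barrier}\label{sec:lower}
In this section the $w_i$ are independent $N(0,\sigma^2)$ and $1\le p<\infty$. The \emph{risk} of an estimator is
\[
\mathcal R_p(\fh)=\sup\ \frac{1}{m\sigma^p}\,\E\norm{\fh-\vct A\boxplus\vct z}_p^p .
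\]
The supremum is over all $m\times n$ matrices $\vct A$ with a finite entry in each column, and all $\vct z$ such that $|\supp(\vct z)|\le k$ and $\vct A\boxplus\vct z$ is finite. For efficient estimators, $\vct A$ and $\sigma$ are rational. We first allow unlimited computation.

\begin{theorem}\label{thm:minimax}
Let $n\ge2k$ and $d=\lfloor\log_2(n/k)\rfloor$, and suppose that $kd\le m$. Then
\[
\frac{2^{-p}}{7}\Big(\frac{kd}{m}\Big)^{\min\{p,2\}/2}\le\ \inf_{\fh}\mathcal R_p(\fh)\ \le C_pL^{p/2}\Big(\frac km\Big)^{\min\{p,2\}/2}.
\]
\end{theorem}

For $p=1$, Algorithm~\ref{alg:main} matches the lower bound up to a factor $C\sqrt{L/d}$. This factor is bounded if $n/k\ge(mn)^c$ for a fixed $c>0$. For $p>1$, our bound for Algorithm~\ref{alg:main} has a worse power of $k/m$. The next theorem shows that this loss is shared by all efficient estimators, already for Boolean matrices.

\begin{theorem}\label{thm:hard}
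Assume Conjecture~\ref{conj:pc}. Fix $1\le p<\infty$, $\eta>0$ and a rational $\alpha\in[0,1)$. Let $\sigma=1$ and $k=\lceil\max\{m^\alpha,2\log_2m\}\rceil$. No efficient estimator satisfies
\begin{equation}\label{eq:toogood}
\E\norm{\fh-\vct A\boxplus\vct z}_p^p\le m^{-\eta}\sqrt{km}
\end{equation}
for all large $m$, all $\vct A\in\{0,1\}^{m\times m}$, and all $\vct z\in\{0,-\infty\}^m$ with $1\le|\supp(\vct z)|\le k$.
\end{theorem}

Say that an estimator \emph{attains the exponent} $\gamma$ if its risk is at most $m^{-\gamma+o(1)}$. Theorems~\ref{thm:main}, \ref{thm:minimax} and~\ref{thm:hard} give the following.

\begin{corollary}\label{cor:exponents}
Let $n=m$, and let $\alpha$ and $k$ be as in Theorem~\ref{thm:hard}. The largest attainable exponent is $(1-\alpha)\min\{p,2\}/2$. Under Conjecture~\ref{conj:pc}, the largest exponent attained by an efficient estimator is $(1-\alpha)/2$, and Algorithm~\ref{alg:main} attains it. The two exponents agree if and only if $p=1$.
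\end{corollary}

To see why the threshold is at $p=1$, take $k$ logarithmic. An error of about $\sigma/\sqrt m$ in every row is statistically unavoidable. The planted clique problem hides about $\sqrt m$ rows, and an efficient estimator makes an error of about $\sigma$ in these rows. The two kinds of error have the same $\ell_1$ size. For every $p>1$, the second is larger.

\section{Applications}\label{sec:applications}
\subsection{Structure-seeking System Identification}
Consider the production process of \cite{Butk10,TM19}. Machines start at times $\vct u\in\Rmax^n$, and products are completed at times $\vct G\boxplus\vct u$. We record $m$ runs with fixed inputs, and the completion times are measured with noise. Let the rows of $\vct A$ be the recorded inputs. Each row of $\vct G$ is then the unknown $\vct z$ in an instance of our problem.

Suppose that a product depends on at most $k$ machines. By Theorem~\ref{thm:main}, its completion times in these runs can be estimated with mean absolute error $\gamma$ once $m\ge C(\sigma/\gamma)^2kL$. No design of the inputs is needed.

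We can also list the machines that matter. Define the importance of machine $j$ as
\[
\Delta_j=\inf\{\norm{\vct A\boxplus\vct x-\vct f}_1:x_j=-\infty\}.
\]
On the event of Theorem~\ref{thm:sparse}, the support of $\vct{\hat x}$ contains every machine whose importance exceeds the right side of \eqref{eq:sparse}. This list has at most $\lceil k\ln3m\rceil$ entries.

\subsection{Max-Plus Dynamical Systems}
Now let $\vct y(t)=\vct G\boxplus\vct u(t)+\vct w(t)$ for $t=1,\dots,m$, where $\vct u(t)\in\Rmax^n$ may depend on the past. This includes the fully observed system
\[
\vct x(t)=\big((\vct G_1\boxplus\vct x(t-1))\vee(\vct G_2\boxplus\vct v(t))\big)+\vct w(t)
\]
under any feedback law $\vct v(t)$: stack $\vct x(t-1)$ and $\vct v(t)$ into $\vct u(t)$.

\begin{corollary}\label{cor:dyn}
Fix a row of $\vct G$ with at most $k$ finite entries, all in $[0,\Gamma]$, where $k$ and $\Gamma$ are known. Suppose that its noiseless outputs $f_t$ are finite. Suppose that its noise has mean zero and variance at most $\sigma^2$, given the past and $\vct u(t)$. Let $0<\delta<1$, $N=n(1+\lfloor\Gamma m/\sigma\rfloor)$ and $\Lambda=\ln(4mN^2/\delta)$, and assume $m\ge4k\Lambda$. Then Algorithm~\ref{alg:online} yields one-step predictions $F_t$ such that, with probability at least $1-\delta$, after at most $93k\Lambda$ steps are discarded, the remaining errors $|F_t-f_t|$ sum to at most $93\sigma\sqrt{km\Lambda}$.
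\end{corollary}
\begin{proof}
Use the atoms $(j,y)$ with $y\in[0,\Gamma]$ a multiple of $\sigma/m$, and with values $u_j(t)+y$. Rounding the finite entries of the row down gives at most $k$ admissible atoms. Their maximum is within $\sigma/m$ of $f_t$ for each $t$. Take $B=\sigma\sqrt{m/(k\Lambda)}\ge2\sigma$. By Theorem~\ref{thm:online},
\[
\sum_t\big(|F_t-f_t|\wedge B\big)\le4\sigma+89\sigma\sqrt{km\Lambda}\le93\sigma\sqrt{km\Lambda}=93k\Lambda B.
\]
Discard the steps with error at least $B$.
\end{proof}
The corollary requires no stability, irreducibility or persistent excitation.

\section{Conclusion}\label{sec:conclusion}
The right-hand side of a sparse max-plus equation can be estimated from noisy data in nearly linear time, for any matrix. In the range of Theorem~\ref{thm:minimax}, the $\ell_1$ error is minimax up to a factor $O(\sqrt{\log(mn)/\log(n/k)})$. Under the planted clique conjecture, no efficient estimator attains the minimax exponent for any finite $p>1$ in the regimes of Corollary~\ref{cor:exponents}.

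We did not optimize the constants, and we assumed that $\sigma$ is known. Our lower bounds concern the worst matrix. It would be interesting to characterize the matrices for which the $\ell_2$ rate $k/m$ can be reached efficiently, and to treat dynamical systems with hidden states.

\section*{Appendix A: Previous Results}
\begin{theorem}[\cite{DS14}]\label{thm:DS}
For every $c>0$, it is NP-hard to approximate minimum set cover on $m$ elements within a factor $(1-c)\ln m$.
\end{theorem}

\begin{theorem}[\cite{DF80}]\label{thm:DF}
An urn contains $\nu$ balls of two colors. The laws of the color sequences in $t\le\nu$ draws with and without replacement have total variation distance at most $4t/\nu$.
\end{theorem}

We also use two standard properties of the squared Hellinger distance $H^2=\int(\sqrt\pi-\sqrt{\pi'})^2$ between densities $\pi$ and $\pi'$. It is subadditive over products, and the total variation distance is at most $H$.

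\section*{Appendix B: Proofs}
\subsection*{Proof of Theorem~\ref{thm:online}}
Write $\E_i$ for expectation given $\mathcal H_{i-1}$. Both $F_i$ and $\phi_i$ are $\mathcal H_{i-1}$-measurable.

\emph{Step 1: total weight.} All weights are positive, because $|\phi_i\psi_i|\le1/4$. Let $M_i=\sum_aW_i(a)$. Then $M_0=1$ and
\[
M_i-M_{i-1}=\psi_i\sum_aW_{i-1}(a)\phi_i(a).
\]
If $F_i=-\infty$, the last sum is less than $1$ and $\psi_i=1/4$. Otherwise the sum lies in $[1,1+M_{i-1}/m^2]$. In both cases $M_i\le M_{i-1}+\psi_i+M_{i-1}/(4m^2)$. By induction, $M_{i-1}\le1+(i-1)/2\le m$ and $M_i\le M_{i-1}+\psi_i+1/(4m)$. Since $M_m>0$, we get
\begin{equation}\label{eq:mass}
W_m(a)\le2m\quad\text{for all }a,\qquad\sum_i\psi_i\ge-\frac54.
\end{equation}

\emph{Step 2: one-step estimates.} Put
\[
\ell(u)=u_+\wedge\tfrac14,\qquad v=\frac{\sigma^2}{16B^2},\qquad e_i=\frac{f_i-F_i}{4B},\qquad\mu_i=e_i+8v.
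\]
Then $8v\le1/8$, $\psi_i=\psi(\mu_i+w_i/(4B))$ and $\ell(\pm e_i)=\tr{\pm(f_i-F_i)}/(4B)$. We claim that
\begin{align}
\E_i[\psi_i-2\psi_i^2]&\ge\tfrac14\ell(e_i)\qquad\text{if }e_i\ge0,\label{eq:up}\\
\E_i[\psi_i+2\psi_i^2]&\le\tfrac32\ell(e_i)-\tfrac12\ell(-e_i)+18v.\label{eq:down}
\end{align}
If $F_i=-\infty$, then $\psi_i=\ell(e_i)=1/4$ and both claims hold. So let $F_i$ be finite.

Define $\chi(u)=u-2u^2$ for $u\le1/4$, and $\chi(u)=1/8$ for $u\ge1/4$. This function is nondecreasing and has a $4$-Lipschitz derivative. Moreover, $\chi(u)\ge\ell(u)/2$ for $u\ge0$, and $\psi(u)-2\psi(u)^2=\chi(\psi(u))\ge\chi(u)$ for all $u$. The variable $w_i/(4B)$ has conditional mean zero and conditional variance at most $v$. As $\psi$ is odd, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E_i[\pm\psi_i-2\psi_i^2]\ge\chi(\pm\mu_i)-2v.
\end{equation}
If $e_i\ge0$, then $\ell(\mu_i)\ge\ell(e_i)\vee8v\ge\frac12(\ell(e_i)+8v)$. Hence $\chi(\mu_i)-2v\ge\frac14\ell(e_i)$, which proves \eqref{eq:up}.

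Next we show that
\[
\E_i[\psi_i+2\psi_i^2]\le\tfrac32\ell(\mu_i)-\tfrac12\ell(-\mu_i)+2v.
\]
For $\mu_i\le0$, this follows from \eqref{eq:taylor} and $\chi(-\mu_i)\ge\ell(-\mu_i)/2$. For $0\le\mu_i\le1/4$, it follows from \eqref{eq:taylor} and $-\chi(-\mu_i)=\mu_i+2\mu_i^2\le\frac32\mu_i$. For $\mu_i\ge1/4$, it follows from $\psi_i+2\psi_i^2\le3/8$. Since $\ell$ is $1$-Lipschitz, replacing $\mu_i$ by $e_i$ costs at most $16v$. This proves \eqref{eq:down}.

\emph{Step 3: admissible atoms.} Let $a$ be admissible and write $\phi_i=\phi_i(a)$. If $\phi_i>0$, then $F_i\le g_i(a)\le f_i$, so $e_i\ge0$. If $g_i(a)>F_i$, then $\phi_i=1$. Therefore $\phi_i\tr{f_i-F_i}\ge\tr{g_i(a)-F_i}$.

We have $1/(1+y)\le1-y+2y^2$ for $|y|\le1/4$, and $\phi_i^2\le\phi_i$. So \eqref{eq:up} gives
\[
\E_i\frac{W_{i-1}(a)}{W_i(a)}\le1-\phi_i\,\E_i[\psi_i-2\psi_i^2]\le\exp\Big(-\frac{\tr{g_i(a)-F_i}}{16B}\Big).
\]
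By iterated conditioning,
\[
\E\Big[\frac{W_0(a)}{W_m(a)}\exp\Big(\frac1{16B}\sum_i\tr{g_i(a)-F_i}\Big)\Big]\le1.
\]
Put $t=\ln(2N/\delta)$. By \eqref{eq:mass} and Markov's inequality, with probability at least $1-e^{-t}$,
\[
\sum_i\tr{g_i(a)-F_i}\le16B(\ln(2mN)+t)=16B\Lambda.
\]

\emph{Step 4: predictions that are too high.} We have $e^y\le1+y+2y^2$ for $|y|\le1/4$. So \eqref{eq:down} and iterated conditioning give
\[
\E\exp\Big(\sum_i\big(\psi_i-\tfrac32\ell(e_i)+\tfrac12\ell(-e_i)-18v\big)\Big)\le1.
\]
With probability at least $1-e^{-t}$, the exponent is at most $t$. Multiply this inequality by $8B$, and use \eqref{eq:mass} and $t+5/4\le2\Lambda$. We obtain
\begin{equation}\label{eq:over}
\sum_i\tr{F_i-f_i}\le3\sum_i\tr{f_i-F_i}+\frac{9m\sigma^2}{B}+16B\Lambda.
\end{equation}

\emph{Step 5: conclusion.} The events of Steps 3 and 4 all hold with probability at least $1-(N+1)e^{-t}\ge1-\delta$. This gives i). For a nonempty set $S$ of admissible atoms,
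\[
\tr{f_i-F_i}\le\Big[f_i-\bigvee_{a\in S}g_i(a)\Big]_B+\sum_{a\in S}\tr{g_i(a)-F_i}.
\]
Indeed, if the maximum is $-\infty$, the first term on the right equals $B$. Otherwise the inequality follows from the subadditivity of $\tr{\cdot}$. Sum over $i$ and apply i). Since $|F_i-f_i|\wedge B=\tr{f_i-F_i}+\tr{F_i-f_i}$, part ii) now follows from \eqref{eq:over} and $64|S|+16\le80|S|$.\qed

\subsection*{Proof of Lemma~\ref{lem:scale}}
\emph{The event $\Omega_0$.} The first bound in \eqref{eq:noise} fails with probability at most $2me^{-9L/2}\le P^{-3}$. Integrate Assumption~\ref{as:noise} over $t\sim N(0,1/(2\sigma^2))$. This shows that the conditional expectation of $e^{w_i^2/(4\sigma^2)}$ is at most $\sqrt2$. So the second bound fails with probability at most $2^{m/2}e^{-m/2-3L}\le P^{-3}$.

Define $c_j^0$ and $\mathcal A^0$ as in \eqref{eq:atoms}, with $\bar z_j$ in place of $\bar x_j$. We have $|\bar x_j-\bar z_j|\le\norm{\vct w}_\infty$. If $c_j\ne c_j^0$, then a point of $U+D\mathbb Z$ lies between $\bar x_j$ and $\bar z_j$. Given any $\vct w$ with $\norm{\vct w}_\infty\le\tau$, the probability that this happens for some $j$ is at most
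\[
n(\tau/h+1)P^{-5}\le\big(\lceil\sqrt L\rceil+\tfrac13\big)P^{-4}\le P^{-3}.
\]
Let $\Omega_0$ be the event that \eqref{eq:noise} holds and $\mathcal A=\mathcal A^0$.

\emph{The event $\Omega_B$.} Consider an ideal run of Algorithm~\ref{alg:online} on the atoms $\mathcal A^0$. Given $U$, these atoms are deterministic. So Theorem~\ref{thm:online} applies to the ideal run, conditionally on $U$, with $N=nP^5$ and $\delta=P^{-4}$. Here $\Lambda=\ln(4mn^2P^{14})\le16L$. Let $\Omega_B$ be the event that its conclusions hold. On $\Omega_0$, the ideal run and the actual run coincide. We work on $\Omega_0\cap\Omega_B$ from now on.

Since $c_j^0\le\bar z_j<c_j^0+D$, each column has an atom $a_j=(j,y_j)$ with $\bar z_j-h<y_j\le\bar z_j$. By \eqref{eq:residuation}, this atom is admissible.

\emph{Part i).} We may assume that $E_k(\vct f)$ is finite. Let $\vct z$ attain it, and let $S=\{a_j:j\in\supp(\vct z)\}$. Since $\vct z\le\vct{\bar z}$, we have $\bigvee_{a\in S}g_i(a)\ge[\vct A\boxplus\vct z]_i-h$. Theorem~\ref{thm:online} gives
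\[
\sum_i\big(|F_i-f_i|\wedge B\big)\le4E_k(\vct f)+4\sigma+1280BkL+9m\sigma^2/B.
\]
If $|w_i|\le B$, then $f_i\in[b_i-B,b_i+B]$, so $|\hat f^B_i-f_i|\le|F_i-f_i|\wedge2B$. If $|w_i|>B$, then $|\hat f_i^B-f_i|\le B+|w_i|\le2w_i^2/B$. Hence
\[
\norm{\fh^B-\vct f}_1\le2\sum_i\big(|F_i-f_i|\wedge B\big)+2\norm{\vct w}_2^2/B.
\]
By \eqref{eq:noise} and $B\ge2\sigma$, the last term is at most $4m\sigma^2/B+6BL$. Also $8\sigma\le4B$. This proves i).

\emph{Part ii).} If $B\ge\tau$, then $f_i\in[b_i-B,b_i+B]$ for all $i$. Thus $\hat f_i^B\ge F_i\wedge f_i$ and $\hat f_i^B\ge f_i-2B$. As $g_i(a_j)\le f_i$, it follows that
\[
(g_i(a_j)-\hat f_i^B)_+\le2\tr{g_i(a_j)-F_i}.
\]
The sum over $i$ is at most $32B\Lambda\le512BL$. Since $g_i(a_j)\ge A_{ij}+\bar z_j-h$, this proves ii).

\emph{Complexity.} For each column, store the weights, indexed by $t$, in a segment tree whose nodes are created when first visited. The tree has depth $O(L)$. It supports summation over an interval, and multiplication of an interval by a scalar, in $O(L)$ operations. If $A_{ij}$ is finite, the values $A_{ij}+c_j+th$ increase with $t$. So the update at step $i$ takes $O(nL)$ operations. The same holds for one evaluation of $\Sigma(\theta)=\sum_{a:\,g_i(a)\ge\theta}W_{i-1}(a)$.

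To find $F_i$, keep an interval of candidate indices in each column with finite $A_{ij}$. Take a median value from each nonempty interval. Let $\theta$ be a weighted median of these values, with the interval sizes as weights. If $\Sigma(\theta)\ge1$, record $\theta$ and discard all candidates of value at most $\theta$. Otherwise discard all candidates of value at least $\theta$. Each round discards at least a quarter of the candidates and costs $O(nL)$. After $O(L)$ rounds none remain. The last recorded value is $F_i$, and $F_i=-\infty$ if no value was recorded. The total cost is $O(mnL^2)$.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}
The operation count follows from Lemma~\ref{lem:scale}. Let $\Omega=\Omega_0\cap\bigcap_{r=1}^L\Omega_{B_r}$. Since $L\le P$, its complement has probability at most $4P^{-3}\le(mn)^{-3}$. We first work on $\Omega$. There the final projection $\Pi_\tau$ does not increase the error in any coordinate.

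Fix $k$ and put $K_r=8E_k(\vct f)+C_0B_rkL$. Lemma~\ref{lem:scale} gives $\norm{\fh_r-\vct f}_1\le K_r+V_r$ for $r\ge1$. This also holds for $r=0$, because
\[
\norm{\vct w}_1\le\tfrac12\big(m\sigma+\norm{\vct w}_2^2/\sigma\big)\le\tfrac32m\sigma+6\sigma L.
\]
The sequence $K_r$ increases and $V_r$ decreases. So $\norm{\fh_r-\fh_{r'}}_1\le2K_r+2V_{r'}$ for $r'\le r$, and hence $D_r\le2K_r$. By the definitions of $D_r$ and $\hat r$, for every $r$,
\begin{equation}\label{eq:GL}
\norm{\fh_{\hat r}-\fh_r}_1\le D_{r\vee\hat r}+2V_{r\wedge\hat r}\le(D_r+2V_r)+(D_{\hat r}+2V_{\hat r})\le2(D_r+2V_r).
\end{equation}
Therefore $\norm{\fh_{\hat r}-\vct f}_1\le5(K_r+V_r)$.

If $kL\le m$, choose $r$ such that $B_r$ is within a factor $2$ of $\sigma\sqrt{m/(kL)}$. This gives the bound in i) for this $k$. If $kL>m$, use \eqref{eq:GL} with $r=0$ and $D_0=0$:
\[
\norm{\fh_{\hat r}-\vct f}_1\le4V_0+\sqrt m\norm{\vct w}_2\le88m\sigma+\sigma\sqrt{m(2m+12L)}\le C\sigma\sqrt{kmL}.
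\]
This proves i).

For ii), we have $E_k(\vct f)=0$. On $\Omega$ we also have $\norm{\fh-\vct f}_\infty\le2\tau$, so
\[
\norm{\fh-\vct f}_p^p\le(2\tau)^{p-1}C\sigma\sqrt{kmL}\le C_p\sigma^pL^{p/2}\sqrt{km}.
\]
The bound $|\hat f_i-f_i|\le\tau+|w_i|$ holds everywhere. By the Cauchy--Schwarz inequality and the sub-Gaussian moment bounds,
\begin{equation}\label{eq:bad}
\E\big[\norm{\fh-\vct f}_p^p;\ \Omega^c\big]\le2P^{-3/2}\,m\,C_p\tau^p\le C_p\sigma^p.
\end{equation}
Adding the two contributions proves ii).\qed

\subsection*{Proof of Theorem~\ref{thm:sparse}}
Each $\tilde x_j$ is finite and can be found by sorting $m$ numbers. Each greedy step costs $O(mn)$. With Lemma~\ref{lem:scale}, this gives the operation count.

Work on $\Omega_0\cap\Omega_B$. By Lemma~\ref{lem:scale},
\[
\norm{\fh^B-\vct f}_1+\epsilon+\sigma\le\epsilon',\qquad\tilde x_j\ge\bar z_j-h\quad\text{for all }j.
\]
Let $\vct z$ attain $E_k(\vct f)$ and put $S=\supp(\vct z)$. Then $\bigvee_{j\in S}(A_{ij}+\tilde x_j)\ge[\vct A\boxplus\vct z]_i-h$. It follows that
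\[
\Psi(S)\le\norm{\fh^B-\vct f}_1+\epsilon+mh\le\epsilon'.
\]
In each row, the decrease caused by adding all of $S$ to a set $T$ is already caused by one index of $S$. Thus
\[
\Psi(T)-\epsilon'\le\Psi(T)-\Psi(T\cup S)\le\sum_{j\in S}\big(\Psi(T)-\Psi(T\cup\{j\})\big).
\]
So each greedy step multiplies $(\Psi(T)-\epsilon')_+$ by at most $1-1/k$. After $s$ steps,
\[
\Psi(T)\le\epsilon'+3m\epsilon'e^{-s/k}\le2\epsilon'.
\]
This is below the truncation level $3\epsilon'$, so no row is truncated. Hence $\sum_i(\hat f_i^B-[\vct A\boxplus\vct{\hat x}]_i)_+\le2\epsilon'$. By the definition of $\tilde x_j$,
\[
\sum_i([\vct A\boxplus\vct{\hat x}]_i-\hat f_i^B)_+\le\sum_{j\in T}\sum_i(A_{ij}+\tilde x_j-\hat f_i^B)_+\le512BsL.
\]
Consequently,
\[
\norm{\vct A\boxplus\vct{\hat x}-\vct f}_1\le3\epsilon'+512BsL\le27\epsilon+C(BsL+m\sigma^2/B).
\]
Finally, $\sigma\sqrt{m/(sL)}\le B\le7\sigma\sqrt L+\sigma\sqrt{m/(sL)}$. This gives \eqref{eq:sparse}.\qed

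\subsection*{Proof of Theorem~\ref{thm:minimax}}
\emph{Lower bound.} Let $q$ be an integer with $1\le q\le m/(kd)$, and put $a=\sigma/\sqrt q$. Form $k$ disjoint blocks of rows, each made of $d$ groups of $q$ rows. For each block, include the $2^d$ columns that vanish outside the block and are constant, equal to $0$ or $a$, on each of its groups. This uses $k2^d\le n$ columns. Let the remaining columns be zero.

Choose one column from each block and give it coefficient $0$. In this way we obtain every assignment of values in $\{0,a\}$ to the $kd$ groups. Draw these values independently and uniformly. Deciding the value of one group amounts to testing $N(0,1)$ against $N(1,1)$. Every test errs with probability at least $\Pr(N(0,1)>1/2)>0.3$. Rounding $\hat f_i$ is such a test, for each row $i$ of the group. Hence
\[
\mathcal R_p(\fh)\ge0.3\cdot2^{-p}\,\frac{kdq}{m}\,q^{-p/2}.
\]
For $p\le2$, take $q=\lfloor m/(kd)\rfloor$, so that $kdq\ge m/2$. For $p\ge2$, take $q=1$.

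\emph{Upper bound.} Consider the finite vectors $\vct g=(\bigvee_{a\in S}g_i(a))_{i\in I}$, where $S$ is a set of at most $k$ of the atoms \eqref{eq:atoms}. Let $\vct{\hat g}$ minimize $\norm{\vct b-\vct g}_2$ among them, and return $\fh=\Pi_\tau(\vct{\hat g})$. If there is no such vector, return $\vct b$.

On $\Omega_0$, the candidates are those built from $\mathcal A^0$. Given $U$, the latter are deterministic, and there are at most $P^{6k}$ of them. As in the proof of Lemma~\ref{lem:scale}, one of them, $\vct g^*$, satisfies $\norm{\vct g^*-\vct f}_\infty\le h$. So $\norm{\vct g^*-\vct f}_2\le\sigma$. By a union bound, with probability at least $1-P^{6k}e^{-9kL}\ge1-P^{-3}$, all these candidates satisfy
\[
\langle\vct w,\vct g-\vct g^*\rangle\le\sigma\sqrt{18kL}\,\norm{\vct g-\vct g^*}_2.
\]
On the intersection of this event with $\Omega_0$, the minimality of $\vct{\hat g}$ gives
\[
\norm{\vct{\hat g}-\vct f}_2^2-\norm{\vct g^*-\vct f}_2^2\le2\langle\vct w,\vct{\hat g}-\vct g^*\rangle\le2\sigma\sqrt{18kL}\,\big(\norm{\vct{\hat g}-\vct f}_2+\norm{\vct g^*-\vct f}_2\big).
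\]
Thus $\norm{\fh-\vct f}_2\le10\sigma\sqrt{kL}$ and $\norm{\fh-\vct f}_\infty\le2\tau$. For $p\le2$, use $\norm{\cdot}_p^p\le m^{1-p/2}\norm{\cdot}_2^p$. For $p\ge2$, use $\norm{\cdot}_p^p\le\norm{\cdot}_\infty^{p-2}\norm{\cdot}_2^2$. The complementary event has probability at most $4P^{-3}$. It contributes at most $C_p\sigma^p$, as in \eqref{eq:bad}.\qed

\subsection*{Proof of Theorem~\ref{thm:hard}}
Suppose that an efficient estimator satisfies \eqref{eq:toogood}. Fix a rational $\delta$ with $0<\delta\le\min\{\eta/4,1/8\}$. We construct a test for graphs on $\nu$ vertices with clique size $\kappa=\lceil\nu^{1/2-\delta}\rceil$. All limits are taken as $\nu\to\infty$.

\emph{Step 1: parameters.} Put
\[
\rho=\kappa/\nu,\quad\rho'=\rho\nu^{-\delta},\quad m_0=\lfloor\nu/\ln\nu\rfloor,\quad k_0=\lceil2\log_2m_0\rceil,\quad m=\lceil m_0^{1/(1-\alpha)}\rceil.
\]
Let $k$ be as in the theorem, and let $q=\lfloor k/k_0\rfloor\wedge\lfloor m/m_0\rfloor$. Then $q\ge1$, and both $q$ and $k$ equal $m^{\alpha+o(1)}$. Hence $\sqrt{km}/q=\nu^{1/2+o(1)}$. Put $\mu=m_0\rho'=\nu^{1/2-2\delta-o(1)}$. Since $m\ge m_0$ and $\eta\ge4\delta$,
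\begin{equation}\label{eq:budget}
m^{-\eta}\sqrt{km}/q=o(\mu).
\end{equation}

\emph{Step 2: an ideal block.} Define a law $\mathcal D$ as follows. Draw row marks $\zeta_i\sim\mathrm{Bernoulli}(\rho')$ and column marks $\xi_j\sim\mathrm{Bernoulli}(\rho)$, all independent, for $1\le i,j\le m_0$. Set $H_{ij}=0$ if $\zeta_i=\xi_j=1$. Let all other entries of $\vct H$ be independent fair bits. Finally, let $b_i=1-\zeta_i+w_i$, with independent standard Gaussian noise.

Call the block \emph{good} if it has at least $k_0$ marked columns, and every unmarked row has a $1$ in one of the first $k_0$ marked columns. We have $m_0\rho/k_0\to\infty$ and $m_02^{-k_0}\to0$. So a block is good with probability $1-o(1)$. Let $\mathcal D^*$ be $\mathcal D$ conditioned on goodness. This conditioning does not affect the noise.

In a good block, let $\vct z$ be $0$ on the first $k_0$ marked columns and $-\infty$ elsewhere. Then $[\vct H\boxplus\vct z]_i=1-\zeta_i$ for all $i$.

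\emph{Step 3: a block made from the graph.} For $i=1,\dots,m_0$, independently, draw $b_i\sim N(1,1)$. Then \emph{keep} row $i$ with probability $\beta(b_i)$, where
\[
\beta(y)=1\wedge\nu^{-\delta}e^{1/2-y}.
\]
In a kept row, set $H_{ij}=0$ if the vertices $i$ and $m_0+j$ are adjacent, and $H_{ij}=1$ otherwise. Fill the other rows with fresh fair bits.

Suppose the graph has a planted clique. Let $\xi_j$ indicate that vertex $m_0+j$ is in the clique. Let $\zeta_i$ indicate that row $i$ is kept and vertex $i$ is in the clique. We claim that the law of $(\vct\zeta,\vct\xi,\vct H,\vct b)$ is within $o(1)$ of $\mathcal D^*$ in total variation.

By Theorem~\ref{thm:DF}, at a cost $8m_0/\nu=o(1)$, we may assume that the first $2m_0$ vertices belong to the clique independently with probability $\rho$. A row with $\zeta_i=0$ is either fresh or comes from a vertex outside the clique. In both cases it consists of independent fair bits. So the conditional law of $\vct H$ given $(\vct\zeta,\vct\xi,\vct b)$ is the same as under $\mathcal D$. In both models, the pairs $(\zeta_i,b_i)$ are independent, identically distributed and independent of $\vct\xi$. It remains to compare their laws.

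Let $\varphi$ be the standard normal density, so that $e^{1/2-y}\varphi(y-1)=\varphi(y)$. The densities of $(\zeta_i,b_i)$ in the reduction and under $\mathcal D$ are, respectively,
\begin{align*}
\pi(1,y)&=\rho\varphi(y-1)\wedge\rho'\varphi(y),&\pi(0,y)&=(1-\rho\beta(y))\varphi(y-1),\\
\pi'(1,y)&=\rho'\varphi(y),&\pi'(0,y)&=(1-\rho')\varphi(y-1).
\end{align*}
The parts with mark $1$ differ only for $y<1/2-\delta\ln\nu$. They contribute at most $\Pr(N(0,1)<1/2-\delta\ln\nu)=o(1/\nu)$ to the squared Hellinger distance. For $x,x'\in[0,\rho]$ and $\rho\le1/2$, we have $(\sqrt{1-x}-\sqrt{1-x'})^2\le\rho^2$. So the parts with mark $0$ contribute at most $\rho^2=o(1/\nu)$. Over the $m_0$ rows, the squared Hellinger distance is $o(1)$. Since $\mathcal D$ and $\mathcal D^*$ are within $o(1)$, the claim follows.

\emph{Step 4: the test.} Sample $q-1$ independent blocks from $\mathcal D^*$ by rejection. Insert the block of Step~3 among them at a uniformly random position. Place the $q$ matrices along the diagonal of an $m\times m$ matrix $\vct A$, and set all other entries to $0$. Give the $m-qm_0$ unused rows independent $N(0,1)$ observations. Run the estimator on this instance.

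Let $\hat R\subseteq\{1,\dots,m_0\}$ be the set of rows of the inserted block whose estimate is less than $1/2$. Regard $\hat R$ as a set of vertices of the graph. Declare a planted clique if $|\hat R|\ge\nu^{1/8}$ and at least $3/4$ of the pairs in $\hat R$ are edges.

The test runs in polynomial time, since $m$ is polynomial in $\nu$. To implement it with bits, limit each rejection sampling to $\nu$ attempts, and sample the required digits and the random decisions to polynomially many bits of accuracy. This changes all probabilities by $o(1)$.

\emph{Step 5: error probabilities.} In $G(\nu,1/2)$, Hoeffding's inequality shows that a vertex set with the two required properties exists with probability at most
\[
\sum_{t\ge\nu^{1/8}}\nu^te^{-t(t-1)/16}=o(1).
\]
So the test errs with probability $o(1)$ in this case, whatever the estimator returns.

For the planted case, first replace the inserted block by a sample from $\mathcal D^*$. Concatenate the vectors $\vct z$ of Step~2, and put $-\infty$ on the unused columns. The resulting vector has $qk_0\le k$ finite entries. Given $\vct A$ and this vector, the observation is exactly $\vct A\boxplus\vct z$ plus standard Gaussian noise. So \eqref{eq:toogood} applies.

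The blocks are now independent and identically distributed. Hence the position of the inserted block is independent of the instance and of the estimator's output. By \eqref{eq:budget}, the expected loss $\sum_i|\hat f_i-f_i|^p$ on that block is $o(\mu)$.

Let $R$ be its set of marked rows. Each row of $R\triangle\hat R$ contributes at least $2^{-p}$ to the loss. By Markov's inequality and the concentration of the binomial variable $|R|$, with probability $1-o(1)$,
\[
|R|\ge\mu/2,\qquad|R\triangle\hat R|\le\mu/100.
\]
By Step~3, the same holds with probability $1-o(1)$ for the block made from the planted graph. There, $R$ is a subset of the clique. So $|\hat R|\ge0.49\mu\ge\nu^{1/8}$ for large $\nu$, and at least $97\%$ of the vertices of $\hat R$ lie in the clique. More than $3/4$ of its pairs are then edges, and the test declares a planted clique.

Both error probabilities tend to zero. This contradicts Conjecture~\ref{conj:pc}.\qed

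\end{document}
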